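\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\Crefname{observation}{Observation}{Observations}
\DeclareMathOperator{\lev}{lev}

\title{EFX for Chores with Monotone Costs:\\ The Asymptotic Existence Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many indivisible chores can always be divided among $n$ agents with general monotone cost functions so that the allocation is envy-free up to any item (EFX). Existence was known for $n+2$ chores, while the known counterexamples use at least $2n$. We prove that, as $n\to\infty$, the answer is
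\[
n+(1+o(1))\frac{\log n}{\log\log n}.
\]
On the negative side, a probabilistic construction gives instances with no EFX allocation just above this number. On the positive side, we show that $n+k$ chores admit an EFX allocation whenever $n\ge 2^{25k}k!$, and that one can be found in polynomial time with value queries. The threshold is the same for submodular costs, and for every fixed approximation of EFX under superadditive costs. For goods with monotone valuations, the threshold is known to be $n+4$ for all $n\ge3$. Thus EFX fails sooner for chores than for goods when there are three agents, but later when there are sufficiently many.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic goal of fair division is \emph{envy-freeness}: no agent should prefer another agent's bundle to her own. With indivisible items this may be impossible, and \emph{envy-freeness up to any item} (EFX) is among its strongest relaxations \citep{CKM}. For chores, EFX asks that an agent stop envying as soon as any one chore is taken out of her bundle.

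Under general monotone preferences, even this relaxation can fail. \citet{CS} showed this for chores, and \citet{AMM} later did so for goods. On the other hand, EFX is trivially achievable when the number $m$ of items is at most the number $n$ of agents. The existence question has therefore become a quantitative one: at which value of $m$ does the guarantee end?

For goods the answer is known. For every $n\ge3$, EFX allocations are guaranteed exactly when $m\le n+4$ \citep{AMM,CWW}. For chores, \citet{CS} proved existence when $m\le n+2$, and their counterexample with six chores shows that this is tight for three agents. They noted that this separates chores from goods. For more agents, the problem has remained wide open. To our knowledge, $n+2$ is still the best guarantee, and every counterexample in the literature has at least $2n$ chores. The case of goods suggests a threshold of $n+O(1)$. The case of additive costs, where $2n$ chores can always be divided \citep{KMS}, suggests a threshold near $2n$.

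We show that neither is correct. The number of extra chores that can always be accommodated is asymptotic to $\log n/\log\log n$.

\subsection{Our Contributions}

Let $m^*(n)$ be the largest $m$ such that every instance with $n$ agents, $m$ chores and monotone cost functions admits an EFX allocation. We prove matching bounds on $m^*(n)-n$.

\begin{itemize}
\item For every $\varepsilon>0$, all sufficiently large $n$ and all $m\ge n+(1+\varepsilon)\log n/\log\log n$, some instance with monotone costs has no EFX allocation (\Cref{th:neg}).
\item For every $k\ge1$, every instance with monotone costs, $n\ge 2^{25k}k!$ agents and at most $n+k$ chores has an EFX allocation. It can be computed in polynomial time with value queries (\Cref{th:pos}).
\end{itemize}
Together they give our main result (\Cref{th:main}):
\[
m^*(n)=n+(1+o(1))\frac{\log n}{\log\log n}\qquad(n\to\infty).
\]

The negative result comes from a strong form of non-existence (\Cref{th:pool}). For every $\delta>0$ and arbitrarily large $k$, we construct $q+k$ chores, with $q=\Theta_\delta(k)$, and a pool of $k^{(1-\delta)k}$ agents with monotone costs, such that \emph{no} $q$ agents from the pool can divide the chores in an EFX manner.

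The same threshold holds for submodular costs, and no fixed approximation factor moves it for superadditive costs (\Cref{cor:classes}). It also follows that the separation of \citet{CS} is reversed for large $n$: there are then numbers of items for which EFX is guaranteed for chores but not for goods (\Cref{cor:goods}).

Our results are asymptotic. We have not optimized the constants, and we obtain no new bound for small $n$. The counterexamples are obtained by the probabilistic method, and their costs are necessarily non-additive.

\subsection{Related Work}

We restrict attention to work on the number of items and to the sources of our techniques.

\paragraph{EFX for goods.}
\citet{PR} proved existence for identical monotone valuations by a leximin argument, which we use in \Cref{lem:plan}. \citet{Mahara} proved existence for monotone valuations when $m\le n+3$, and \citet{CWW} extended this to $n+4$. \citet{AMM} gave counterexamples for all $n\ge3$ and $m\ge n+5$ by enlarging a three-agent instance with $m-n$ held fixed. \Cref{th:pos} shows that no such enlargement to all $n$ exists for chores.

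\paragraph{EFX for chores.}
Besides the results above, \citet{CS} show that deciding existence is NP-hard. Their construction for $n$ agents uses $4n$ chores. For additive costs, EFX allocations exist when $m\le2n$ \citep{KMS}, and \citet{HT} give counterexamples with more than $3n$ chores for every $n\ge4$. The construction closest to ours is that of \citet{Chr}, who rules out approximation factors below $2$ with 255 agents, 764 chores and binary XOS costs. There, counting forces many agents to hold large bundles, while a code ensures that few agents can afford to. We use the same kind of contradiction. To obtain a superexponential number of agents, we replace the single code by a tree of nested random tests.

\paragraph{Maximin shares with few items.}
\citet{Hummel} showed that, under additive preferences, maximin share allocations of $n+k$ items exist once $n$ exceeds a bound of roughly $k!$. \citet{Feige} studies this regime further, including the problem of selecting from a large pool a few agents who can share a small set of items. The maximin share constrains only an agent's own bundle. EFX also constrains how the other chores are grouped, and handling this is the main task of \Cref{sec:pos}.

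\subsection{Paper Outline}

\Cref{sec:prelim} sets up the model. \Cref{sec:neg} proves the negative result and \Cref{sec:pos} the positive one; the two can be read independently. \Cref{sec:threshold} combines them and derives the consequences. We close with two open questions.

\section{Preliminaries}\label{sec:prelim}

An instance consists of a set $N$ of $n$ agents, a set $M$ of $m$ chores, and a cost function $c_i:2^M\to\mathbb R_{\ge0}$ for each agent $i$. We often write $e$ for $\{e\}$. Logarithms are in base $2$.

\paragraph{Cost functions.}
All cost functions are normalized, $c_i(\emptyset)=0$, and monotone, $c_i(S)\le c_i(T)$ for $S\subseteq T$. A cost function $c$ is \emph{submodular} if $c(S\cup e)-c(S)\ge c(T\cup e)-c(T)$ whenever $S\subseteq T$ and $e\notin T$. It is \emph{supermodular} if the reverse inequality always holds. Supermodular functions are \emph{superadditive}: $c(S\cup T)\ge c(S)+c(T)$ for disjoint $S,T$. A \emph{value query} returns $c_i(S)$ for a given agent $i$ and set $S$.

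\paragraph{Allocations and envy.}
An allocation $X=(X_i)_{i\in N}$ partitions all of $M$ into $n$ possibly empty bundles.

\begin{definition}[$\alpha$-EFX]
Let $\alpha\ge1$. An allocation $X$ is $\alpha$-EFX if $c_i(X_i\setminus e)\le\alpha\, c_i(X_j)$ for all $i,j\in N$ and $e\in X_i$. It is EFX if it is $1$-EFX.
\end{definition}

An agent with at most one chore always satisfies her EFX constraints. The next observation shows that EFX is guaranteed precisely when $m\le m^*(n)$, where we put $m^*(n)=\infty$ if there is no counterexample with $n$ agents.

\begin{observation}\label{obs:dummy}
If some instance with $n$ agents and $m$ chores has no EFX allocation, then the same holds for $n$ agents and $m+1$ chores.
\end{observation}

\begin{proof}
Add a chore $z$ and let $c'_i(S)=c_i(S\setminus z)$. Deleting $z$ from an EFX allocation of the new instance would give an EFX allocation of the old one.
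\end{proof}

\paragraph{Breaking ties.}
For each agent $i$, order the subsets of $M$ by cost, then by size, then lexicographically. This gives a strict total order $\prec_i$ in which $S\subsetneq T$ implies $S\prec_i T$. Moreover, $S\preceq_i T$ implies $c_i(S)\le c_i(T)$. To prove that an allocation is EFX, it therefore suffices to check that $X_i\setminus e\preceq_i X_j$ for all $i\ne j$ and $e\in X_i$.

\section{Non-Existence with Few Extra Chores}\label{sec:neg}

In this section we prove the upper bound on the threshold.

\begin{theorem}\label{th:neg}
For every $\varepsilon>0$, all sufficiently large $n$, and all $m\ge n+(1+\varepsilon)\log n/\log\log n$, there is an instance with $n$ agents, $m$ chores and monotone cost functions that admits no EFX allocation.
\end{theorem}

A natural way to enlarge a counterexample is to add agents together with equally many very costly chores. The difficulty is that anyone may take these chores, so the original chores may be left to any group of agents. We need every such group to fail.

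\begin{theorem}\label{th:pool}
For every $\delta>0$ there is a positive integer $s$ such that the following holds for all sufficiently large $q$, with $k=sq$. There are a set $Y$ of $q+k$ chores and a pool of at least $k^{(1-\delta)k}$ agents with monotone cost functions on $Y$, such that no $q$ distinct agents of the pool have an EFX allocation of $Y$.
\end{theorem}

\begin{proof}[Proof of \Cref{th:neg} from \Cref{th:pool}]
Choose $\delta>0$ with $(1-\delta)(1+\varepsilon)>1$, take $s$ from \Cref{th:pool}, and put
\[
q=\left\lfloor\frac{(1+\varepsilon)\log n}{s\log\log n}\right\rfloor,\qquad k=sq.
\]
Then $k\log k=(1+\varepsilon-o(1))\log n$, so $q\le n\le k^{(1-\delta)k}$ for large $n$. Take $n$ agents from the pool and add $n-q$ \emph{heavy} chores to $Y$. Agent $j$ has cost $c_j(S\cap Y)+W|S\setminus Y|$ for a set $S$, where $W>\max_j c_j(Y)$. There are $n+k$ chores in total.

In any allocation, some bundle has no heavy chore and thus costs every agent less than $W$. In an EFX allocation, each heavy chore must therefore form a bundle by itself. The remaining $q$ agents then have an EFX allocation of $Y$, which is impossible. \Cref{obs:dummy} covers all $m>n+k$.
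\end{proof}

\subsection{The Construction}

We first describe the idea behind \Cref{th:pool}. The agents are leaves of a tree, and each node carries a random test for bundles. A bundle is costly for an agent when a small subset of it passes many consecutive tests on her path from the root. Whenever an agent holds a large bundle in an EFX allocation, nearly all other bundles must pass her tests down to a certain node, and different such agents yield different nodes. Counting shows that there are many large bundles. However, no single partition passes that many random tests.

\paragraph{Parameters.}
Fix an integer $\lambda\ge7$, to be chosen in terms of $\delta$ at the end. Define the constants
\[
d=2^\lambda,\quad u=2\lambda d,\quad \sigma=(\lambda+2)u,\quad s=(\lambda+4)u,\quad \Lambda=4\lambda^4d,\quad p=\frac{2}{\Lambda u^2}.
\]
Throughout the section $q$ is sufficiently large, and asymptotic notation refers to $q\to\infty$ with $\lambda$ fixed. Let $w$ be the largest integer with $\Lambda^{2w}\le q/\log^5q$, and put
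\[
\ell=\lceil\log^2q\rceil,\qquad a=\lfloor q/\ell\rfloor,\qquad b=2^{(\lambda-6)q},\qquad D=2w\lambda u.
\]
The set of chores is $Y=\{1,\dots,(s+1)q\}$. We also fix a linear order on the subsets of $Y$.

\paragraph{The tree.}
Take the complete $b$-ary tree of depth $D$. Each non-root node $v$ receives a random graph $G_v$ on $Y$ with edge probability $p$, and a uniformly random labeling $\xi_v:Y\to\mathbb Z_d$. All edges and labels are independent. A set \emph{spans an edge} of a graph if it contains both endpoints of some edge.

\begin{definition}[Witness]
A witness for a node $v$ is a set of at most $\sigma$ chores that spans an edge of $G_{v'}$ for every non-root node $v'$ on the path from the root to $v$, including $v$.
\end{definition}

Let $v$ be a non-root node and let $B\subseteq Y$ be nonempty. Let $K_v(B)$ consist of $\max B$ together with the first witness for the \emph{parent} of $v$ that is contained in $B$, if there is one. Then $|K_v(B)|\le\sigma+1$, and $K_v(B)$ depends only on the graphs at proper ancestors of $v$. Also,
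\begin{equation}\label{eq:kernel}
K_v(A)\subseteq B\subseteq A\quad\Longrightarrow\quad K_v(B)=K_v(A).
\end{equation}

\begin{definition}[Marked set]
A set $B$ is marked at $v$ if $|B|=s$ and at least one of the following holds: $\sum_{e\in B}\xi_v(e)=0$, or some element of $\mathbb Z_d$ is not the label of any chore in $B\setminus K_v(B)$.
\end{definition}

This rule adapts the construction of Tur\'an systems by \citet{KR}. Its purpose is that few sets of size $s$ are marked, yet every set of size $s+1$ can be made marked by deleting one chore. We exclude $K_v(B)$ so that this deletion preserves a witness.

\paragraph{The cost functions.}
Let $j$ be a leaf, and let $j_0,j_1,\dots,j_D=j$ be its path from the root. The \emph{level} $\lev_j(B)$ of a nonempty set $B$ is the largest $r$ such that $B$ contains a witness for $j_r$. A witness for a node is also a witness for its ancestors, so $B$ contains a witness for $j_r$ exactly when $r\le\lev_j(B)$. Writing $r=\lev_j(B)$, put
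\[
\mu_j(B)=\begin{cases}
1,&|B|>s,\\
1,&|B|=s\text{ and }r=D,\\
1,&|B|=s,\ r<D,\text{ and $B$ is marked at }j_{r+1},\\
0,&\text{otherwise.}
\end{cases}
\]
Agent $j$ compares nonempty sets lexicographically by the quadruple
\begin{equation}\label{eq:key}
\bigl(\max\{|B|,a\},\ \lev_j(B),\ \mu_j(B),\ \max B\bigr).
\end{equation}
Formally, $c_j(\emptyset)=0$, and $c_j(B)$ is the rank of \eqref{eq:key} among all possible quadruples, starting from $1$. No coordinate decreases when a chore is added. For the third coordinate, this is because $\mu_j(B)=1$ implies $|B|\ge s$. Hence $c_j$ is monotone.

Call a set \emph{large} if it has more than $s$ chores.

\begin{lemma}\label{lem:delete}
For every leaf $j$ and every large set $A$, there is $e\in A$ such that
\[
\lev_j(A\setminus e)=\lev_j(A),\qquad \mu_j(A\setminus e)=1,\qquad \max(A\setminus e)=\max A.
\]
\end{lemma}

\begin{proof}
Let $r=\lev_j(A)$, and note that $|A|>\sigma+1$. If $r=D$, keep $\max A$ and a witness for $j$, and delete any other chore.

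Otherwise let $v=j_{r+1}$. Deleting a chore of $A\setminus K_v(A)$ preserves the level and the maximum, and by \eqref{eq:kernel} it preserves $K_v$. If $|A|\ge s+2$, any such deletion works. If $|A|=s+1$, let $g=\sum_{e\in A}\xi_v(e)$. If a chore of $A\setminus K_v(A)$ has label $g$, delete it; the remaining labels sum to zero. If none does, delete any chore of $A\setminus K_v(A)$; the label $g$ is still missing outside $K_v$. In both cases the remaining set is marked at $v$.
\end{proof}

\subsection{Two Properties of the Random Tree}

Call a leaf $j$ \emph{rich} if every set of $a$ chores contains a witness for $j$. The rich leaves will form our pool.

\begin{lemma}\label{lem:rich}
With probability $1-o(1)$, at least half of the leaves are rich.
\end{lemma}

\begin{proof}
By Markov's inequality, it suffices to show that a fixed leaf $j$ is rich with probability $1-o(1)$. Split the $D$ graphs on its path into $2w$ groups of $\lambda u$ graphs each.

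Fix a set $A$ of $a$ chores and let $\beta=\lfloor a/\sigma\rfloor=\Theta(q/\log^2q)$. Inside $A$, fix pairwise disjoint sets of two kinds: $\beta$ \emph{bases} of $u$ chores each, and $(\lambda+1)u$ \emph{blocks} of $\beta$ chores each. They use $\beta\sigma\le a$ chores in total.

Consider one base $Q$. A chore \emph{covers} a graph if it has a neighbor in $Q$ in that graph. We process the blocks in order and try to choose one chore from each, so that the chosen chores cover all $D$ graphs. Together with $Q$, they then form a witness for $j$ of size $u+(\lambda+1)u=\sigma$. The edges between $Q$ and a block are revealed only when that block is processed. We use the bound $1-(1-p)^y\ge py/2$, valid for $0\le py\le1$.

\begin{itemize}
\item In each of the first $(\lambda-1)u$ blocks, we look for a chore that covers, in every group, a graph not yet crossed out. We then cross out exactly one such graph per group. Every group has at least $u$ graphs left throughout this phase. So a given chore succeeds in a given group with probability at least $1-(1-p)^{u^2}\ge1/\Lambda$, and in all groups with probability at least $\Lambda^{-2w}$.
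\item After this phase, $2wu$ graphs remain. Assign $w$ of them to each of the last $2u$ blocks, and look in each block for a chore that covers all its assigned graphs. A given chore succeeds with probability at least $(pu/2)^w=(\Lambda u)^{-w}\ge\Lambda^{-2w}$, since $u\le\Lambda$.
\end{itemize}

Conditioned on the earlier blocks, the chores of a block succeed independently. Each step therefore fails with probability at most
\[
\exp(-\beta\Lambda^{-2w})\le\exp(-\beta\log^5q/q)=\exp(-\Omega(\log^3q)).
\]
The number of steps is constant, so the attempt with base $Q$ fails with probability at most $\exp(-\log^2q)$.

Attempts with different bases examine disjoint sets of pairs and are thus independent. Hence $A$ contains no witness for $j$ with probability at most $\exp(-\beta\log^2q)$. There are at most $|Y|^a=\exp(O(\beta\log q))$ choices of $A$, and a union bound completes the proof.
\end{proof}

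A set \emph{passes} a non-root node $v$ if it spans an edge of $G_v$ or is marked at $v$. The node $v$ is \emph{consistent} with a partition of $Y$ into $q$ bundles if all but at most $\ell$ of the bundles pass $v$. A \emph{rooted subtree} is a connected set of nodes containing the root.

\begin{lemma}\label{lem:few}
With probability $1-o(1)$, there is no partition of $Y$ into $q$ bundles for which some rooted subtree has at least $\ell$ non-root nodes, all consistent with the partition.
\end{lemma}

\begin{proof}
Fix a partition and a non-root node $v$, and condition on the random choices at all other nodes. Call a bundle \emph{moderate} if it has at most $2\lambda^2u$ chores. Since $s+1\le2\lambda u$, at most $q/\lambda$ bundles are not moderate.

A moderate bundle spans an edge of $G_v$ with probability at most $2\lambda^4u^2p=1/d$. If $|B|=s$, then the conditioning determines $K_v(B)$, and $|B\setminus K_v(B)|\ge s-\sigma-1\ge u$. So $B$ is marked at $v$ with probability at most
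\[
\frac1d+d\Bigl(1-\frac1d\Bigr)^u\le\frac1d+d\exp(-2\lambda)\le\frac2d.
\]
Thus each moderate bundle passes $v$ with probability at most $3/d\le2^{-(\lambda-2)}$. These events are conditionally independent because the bundles are disjoint. Consistency requires at least $q-q/\lambda-\ell\ge(1-2/\lambda)q$ moderate bundles to pass. Its conditional probability is therefore at most
\begin{equation}\label{eq:consistent}
2^q\cdot2^{-(\lambda-2)(1-2/\lambda)q}\le2^{-(\lambda-5)q}.
\end{equation}

By pruning leaves, we need only consider rooted subtrees with exactly $\ell$ non-root nodes. Each can be built by adding one node at a time, with at most $\ell$ choices of parent and $b$ choices of child. So there are at most $(\ell b)^\ell$ of them. Fix one, and reveal its nodes with parents before children. The consistency of a node depends only on that node and its ancestors. By \eqref{eq:consistent}, all $\ell$ nodes are consistent with probability at most $2^{-(\lambda-5)q\ell}$. Summing over partitions and subtrees gives a failure probability of at most
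\[
q^{(s+1)q}(\ell b)^\ell\,2^{-(\lambda-5)q\ell}=2^{(s+1)q\log q-\ell(q-\log\ell)}=o(1).\qedhere
\]
\end{proof}

\subsection{Ruling Out Every Group of Agents}

\begin{proof}[Proof of \Cref{th:pool}]
Fix graphs and labels with the properties in \Cref{lem:rich,lem:few}, and let the pool consist of the rich leaves. Suppose that $q$ distinct agents of the pool have an EFX allocation $X$ of $Y$.

\emph{There are many large bundles.}
Some bundle has at most $s+1\le a$ chores. By the first coordinate of \eqref{eq:key}, the owner of a bundle with at least $a+2$ chores would violate EFX towards it. So every bundle has at most $a+1$ chores. The numbers $|X_j|-s$ sum to $q$ and each is at most $a$, so at least $q/a\ge\ell$ bundles are large. In particular no bundle is empty, as the owner of a large bundle would violate EFX towards it. Let $\mathcal A$ consist of the $\ell$ large bundles with the greatest maxima.

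Take $A\in\mathcal A$, let $j$ be its owner, and let $r=\lev_j(A)$. We claim that every other bundle $B$ satisfies
\begin{equation}\label{eq:others}
\lev_j(B)\ge r,\qquad\text{and if }\lev_j(B)=r<D,\text{ then }\mu_j(B)=1\text{ and }\max B>\max A.
\end{equation}
If $|B|>a$, then $\lev_j(B)=D$ because $j$ is rich, and \eqref{eq:others} holds. If $|B|\le a$, the first coordinate of \eqref{eq:key} for $B$ is as small as possible. EFX, applied to the chore given by \Cref{lem:delete}, then yields
\[
(\lev_j(B),\mu_j(B),\max B)\ge(r,1,\max A)
\]
lexicographically. Disjoint bundles have different maxima, so \eqref{eq:others} follows. Associate with $A$ the node
\[
v(A)=j_{\min\{r+1,D\}}.
\]

\emph{Every non-root node on the path to $v(A)$ is consistent with $X$.}
All bundles have level at least $r$ for $j$, so they all pass $j_1,\dots,j_r$. Suppose that $r<D$, and take a bundle $B\notin\mathcal A$. If $\lev_j(B)>r$, then $B$ spans an edge of $G_{j_{r+1}}$. Otherwise \eqref{eq:others} gives $\max B>\max A$, so $B$ is not large, by the choice of $\mathcal A$. Since $\mu_j(B)=1$, the bundle $B$ is then marked at $j_{r+1}$. In either case $B$ passes $j_{r+1}$. Thus at most $\ell$ bundles fail to pass this node.

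\emph{The nodes $v(A)$ are distinct.}
Suppose that $v(A)=v(A')=v$ for different $A,A'\in\mathcal A$, with owners $j\ne j'$. The node $v$ lies on the paths of both owners, so it is not a leaf. Let $r+1$ be its depth. Then $\lev_j(A)=\lev_{j'}(A')=r$. This means that each of $A,A'$ contains a witness for the parent of $v$ and none for $v$. Hence both bundles have level $r$ for both agents. Applying \eqref{eq:others} to $j$ gives $\max A'>\max A$, and applying it to $j'$ gives the opposite inequality, a contradiction.

The union of the paths to the nodes $v(A)$ is therefore a rooted subtree with at least $\ell$ non-root nodes, all consistent with $X$. This contradicts \Cref{lem:few}, so $X$ does not exist.

\emph{The size of the pool.}
There are at least $b^D/2$ rich leaves. We have $k=sq=(\lambda+4)uq$ and $2w\log\Lambda=(1-o(1))\log k$. Consequently
\[
\log(b^D/2)=(\lambda-6)q\cdot2w\lambda u-1
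=\left(\frac{\lambda(\lambda-6)}{(\lambda+4)(\lambda+2+4\log\lambda)}-o(1)\right)k\log k.
\]
The fraction tends to $1$ as $\lambda\to\infty$. Choosing $\lambda$ so that it exceeds $1-\delta$ proves the theorem.
\end{proof}

\section{EFX with Few Extra Chores}\label{sec:pos}

We now show that the number of agents in the previous section is essentially as large as possible.

\begin{theorem}\label{th:pos}
Let $k\ge1$ be an integer. Every instance with $n\ge2^{25k}k!$ agents, $m\le n+k$ chores and monotone cost functions admits an EFX allocation. One can be computed with value queries in time polynomial in $n$.
\end{theorem}

If $m\le n$, give each agent at most one chore. Otherwise we may decrease $k$ and assume that $m=n+k$. Put $h=2k+1$. In this section, ``cheapest'' refers to the orders $\prec_i$.

Each agent will propose a way to group her $h$ cheapest chores. If enough agents agree, we follow their proposal. The pigeonhole principle alone does not give such agreement, because the agents may differ on which chores are cheap. We show that sufficient disagreement also leads to an EFX allocation.

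\subsection{Plans}

Let $C_i$ be the set of the $h$ cheapest chores of agent $i$. A \emph{list} is a nonempty sequence of distinct chores, and it is \emph{long} if it has at least two. A \emph{prefix} is a nonempty initial segment of a list. In comparisons, we identify a sequence with its set of chores.

\begin{lemma}\label{lem:plan}
For each agent $i$, the set $C_i$ can be partitioned into $k+1$ lists with the following properties.
\begin{enumerate}
\item[(P1)] For every list $A$ and every $e\in A$, the set $A\setminus e$ precedes, under $\prec_i$, every list and every chore outside $C_i$.
\item[(P2)] For every prefix $(z_1,\dots,z_t)$ of a list, each proper subset $S$ of $\{z_1,\dots,z_t\}$ satisfies $S\preceq_i\{z_1,\dots,z_{t-1}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Following \citet{PR}, choose a partition of $C_i$ into $k+1$ nonempty parts whose cheapest part $B$ is as high as possible under $\prec_i$. Suppose that $A\setminus e\succeq_i B$ for some part $A$ and $e\in A$. Then $A\ne B$, so $A\setminus e\succ_i B$ by disjointness. Moving $e$ from $A$ to $B$ puts all parts strictly above $B$, a contradiction. Hence $A\setminus e\prec_i B$ for all $A$ and $e\in A$. Since $h<2(k+1)$, some part is a single chore of $C_i$, so $B$ precedes every chore outside $C_i$. This proves (P1).

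For (P2), order each part from back to front. At each step, put last the chore whose removal leaves the highest set under $\prec_i$, and continue with the remaining chores.
\end{proof}

Fix such a collection of lists for each agent and call it her \emph{plan}. Define the \emph{excess} of a collection of lists as the sum of $|A|-1$ over its lists $A$. Every plan has excess $k$, and so has at most $k$ long lists.

\begin{observation}\label{obs:plan}
Plans have the following properties.
\begin{enumerate}
\item[(a)] A chore in a long list of agent $i$ precedes, under $\prec_i$, each of her lists and every chore outside her long lists.
\item[(b)] If a prefix $A$ of a list of agent $i$ is immediately followed by the chore $z$, then $z\preceq_i A$.
\item[(c)] If $k$ agents have the same long lists, then an EFX allocation exists.
\end{enumerate}
\end{observation}

\begin{proof}
A chore of a long list $A$ lies in $A\setminus e$ for some $e\in A$, so (a) follows from (P1). Part (b) follows from (P2). For (c), give the long lists to distinct agents among these $k$, and let every other chore form its own bundle. There are $m-k=n$ bundles, so the remaining agents receive one chore each. The allocation is EFX by (P1).
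\end{proof}

\subsection{Agreement or Many Helpers}

The next definition describes the kind of disagreement that we can use.

\begin{definition}[Helpers]\label{def:helpers}
A set $H$ of agents is a set of helpers for agent $o$ if there are chores $x_i\prec_i y_i$, for $i\in H$, such that the following hold.
\begin{enumerate}
\item[(H1)] These $2|H|$ chores are distinct and lie outside $C_o$.
\item[(H2)] For each $i\in H$, we have $x_i\in C_i$, and every $z\in C_i\setminus x_i$ with $z\prec_i y_i$ lies in $C_o$.
\item[(H3)] For each $i\in H$, every list of $o$ has a prefix $A$ that is \emph{critical} for $i$, meaning that $A\setminus e\prec_i x_i\prec_i A$ for all $e\in A$.
\end{enumerate}
\end{definition}

The following lemma is in the spirit of the sunflower lemma of \citet{ER}. It asks for only two private chores per agent, rather than disjoint petals, which keeps the required number of agents at $2^{O(k)}k!$.

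\begin{lemma}\label{lem:dichotomy}
If $n\ge2^{25k}k!$, then $k$ agents have the same long lists, or some agent has a set of at least $2h+k$ helpers.
\end{lemma}

\begin{proof}
For $Z\subseteq M$, truncate each list of agent $i$ just before its first chore outside $Z$, keeping the whole list if it lies in $Z$. The \emph{trace} of $i$ on $Z$ consists of $C_i\cap Z$ and the collection of nonempty truncated lists.

We divide the agents into classes over $R=3h+k=7k+3$ rounds. Each class has a set $Z$ of \emph{examined} chores, on which its members have the same trace. Initially there is one class, with $Z=\emptyset$. In a round, we do the following for every class. Choose a member as its \emph{representative}, add her two cheapest chores outside $Z$ to $Z$, and split the class according to the traces on the enlarged set. There are enough chores for this, since $m\ge2R$.

\emph{Counting the final classes.}
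Assign each agent $i$ a code with two parts. The first records which of the $2R$ chores examined in her successive classes belong to $C_i$, as a binary string in order of examination. The second is her plan after the chores of $C_i$ are renamed $1,\dots,h$, with the examined chores first and in order of examination.

Two agents with the same code are never separated. Indeed, if they are together at the start of a round, the same chores have been examined for both by the end of that round. Their common code then determines their traces on these chores. The number of partitions of $\{1,\dots,h\}$ into an unordered collection of $k+1$ lists is
\[
\binom{2k}{k}\frac{(2k+1)!}{(k+1)!}=\binom{2k}{k}\binom{2k+1}{k}k!\le2^{4k}k!.
\]
There are thus at most $2^{2R+4k}k!=2^{18k+6}k!$ final classes. One of them, $F$, has at least $2^{7k-6}\ge k$ members. Fix $o\in F$. From now on we consider only the $R$ successive classes containing $F$ and their representatives.

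\emph{Agreement.}
Suppose that at the start of some round all long lists of the representative lie in $Z$. The lists in her trace then have excess $k$. Every member of $F$ has the same trace on $Z$, and her whole plan also has excess $k$. Hence the long lists of every member of $F$ are exactly the long lists of this trace, and we are done.

\emph{Helpers.}
Otherwise, in every round the representative has an unexamined chore in a long list. By \Cref{obs:plan}(a), her cheapest unexamined chore lies in one of her long lists. The $2R$ examined chores are distinct, so in at least $R-h=2h+k$ rounds both newly examined chores lie outside $C_o$.

Consider such a round, with representative $i$. Let $Z_i$ be the examined set at its start, and let $x_i\prec_i y_i$ be the two new chores. Since $x_i\in C_i\setminus C_o$, agent $i$ is separated from $o$ in this round. The representatives of these rounds are therefore distinct, and they satisfy (H1). If $z\in C_i\setminus x_i$ and $z\prec_i y_i$, then $z\in C_i\cap Z_i=C_o\cap Z_i$. This proves (H2).

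For (H3), take a list of $o$ with first chore $z$. If $z\notin Z_i$, then $x_i\prec_i z$, so the prefix $(z)$ is critical. Otherwise let $B$ be the truncation of this list with respect to $Z_i$. The traces of $i$ and $o$ on $Z_i$ agree, so $B$ is also the truncation of a list of $i$. There are two possibilities.
\begin{itemize}
\item $B$ is an entire list of $i$. Then $x_i\prec_i B$ by \Cref{obs:plan}(a).
\item In the list of $i$, the prefix $B$ is followed by a chore $z'\notin Z_i$. Then $x_i\preceq_i z'\preceq_i B$ by \Cref{obs:plan}(b). Since $x_i\notin B$, we again have $x_i\prec_i B$.
\end{itemize}
Let $A$ be the shortest prefix of $B$ with $x_i\prec_i A$. Removing its last chore leaves a set that precedes $x_i$. By (P2) for agent $i$, so does removing any other chore. Hence $A$ is critical for $i$.
\end{proof}

\subsection{From Helpers to an Allocation}

We aim to make every bundle at least as costly as $x_i$ for each helper $i$ that we use. A chore that is too cheap to stand alone will be placed in a critical prefix or paired with some chore $x_j$. We must also end with exactly $n$ bundles.

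\begin{lemma}\label{lem:allocate}
If some agent $o$ has a set of at least $2h+k$ helpers, then an EFX allocation exists.
\end{lemma}

\begin{proof}
Form a bipartite graph between the helpers and $2h$ \emph{tasks}. There is one task for each of the $h$ chores of $C_o$, and a separate task for each of the $h$ prefixes of the lists of $o$. Helper $i$ is adjacent to the chore $z$ if $z\prec_i x_i$, and to the prefix $A$ if $A$ is critical for her.

As long as some set of remaining tasks has fewer remaining neighbors than tasks, delete these tasks and their neighbors. When this stops, Hall's theorem matches all remaining tasks to distinct remaining helpers. At most $2h$ helpers have been deleted or matched, so at least $k$ remain unmatched. Moreover, no remaining helper is adjacent to a deleted task.

Let $L\subseteq C_o$ be the set of chores whose tasks remain. By (H2), a chore $z\prec_i x_i$ lies in $C_i$ and hence in $C_o$, so it is adjacent to $i$. Thus
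\begin{equation}\label{eq:outside}
x_i\preceq_i z\qquad\text{for every remaining helper $i$ and every chore }z\notin L.
\end{equation}
Each list of $o$ has a remaining prefix, by (H3). Call the longest one its \emph{selected prefix}. It contains a critical prefix for each remaining helper, so
\begin{equation}\label{eq:selected}
x_i\prec_i A\qquad\text{for every remaining helper $i$ and every selected prefix }A.
\end{equation}
We distinguish two cases.

\begin{itemize}
\item $|L|\ge k$.

At most $h-|L|$ of the $h-k$ lists of $o$ contain a chore outside $L$. So we can choose exactly $|L|-k$ lists that lie inside $L$. Give the selected prefix of each chosen list to its matched helper. For every $z\in L$ not yet allocated, give $\{z,x_i\}$ to the helper $i$ matched to the chore $z$. By (H1), these bundles are disjoint. Let every other chore form its own bundle.

There are $|L|-k$ prefix bundles, all inside $L$, and every other bundle has exactly one chore outside $L$. The number of bundles is thus $(|L|-k)+(m-|L|)=n$. Give the unassigned single chores to the agents who have no bundle yet.

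If a helper $i$ received a prefix or a pair, deleting any chore from it leaves a set $S\preceq_i x_i$. By \eqref{eq:outside} and \eqref{eq:selected}, every bundle $B$ satisfies $x_i\preceq_i B$. The allocation is EFX.

\item $|L|<k$.

For every $z\in L$, give $\{z,x_i\}$ to the helper $i$ matched to the chore $z$. Set $U=L$. While $|U|<k$, take a new unmatched remaining helper $i$ and let $z_i$ be her cheapest chore outside $U\cup x_i$. Give her $\{x_i,z_i\}$ and add $z_i$ to $U$.

We show by induction that $z_i\in C_o\cup y_i$. When $i$ chooses, the induction hypothesis and (H1) give $y_i\notin U\cup x_i$, so $z_i\preceq_i y_i$. Also $|U\cup x_i|\le k<h$, so $z_i\in C_i$. The assertion now follows from (H2).

In particular, $U$ never contains a chore $x_j$. We have therefore formed $k$ disjoint pairs, each with one chore in $U$ and one outside it. Give the other $m-2k=n-k$ chores to the other agents, one each.

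Let $i$ hold a pair and let $B$ be another bundle. Then $B$ has a chore $z\ne x_i$ outside the final set $U$. By \eqref{eq:outside}, $x_i\preceq_i z$. If $i$ is a matched helper, her other chore precedes $x_i$. If she is unmatched, then $z$ was available when she chose, so $z_i\preceq_i z$. In both cases, each of her two chores is at most $B$ under $\preceq_i$. The allocation is EFX. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of \Cref{th:pos}]
Existence follows from \Cref{lem:dichotomy}, \Cref{obs:plan}(c) and \Cref{lem:allocate}. For the running time, each comparison under $\prec_i$ takes two value queries. The set $C_i$ has at most $2^{4k}k!\le n$ partitions into $k+1$ nonempty parts, so each plan can be found by enumeration. The classes are computed in $O(k)$ rounds, with at most $n$ classes per round. There are $2^{2h}\le n$ sets of tasks, so the deletions in \Cref{lem:allocate} can also be found by enumeration. The rest is bipartite matching and sorting.
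\end{proof}

\section{The Threshold and Its Consequences}\label{sec:threshold}

We can now combine the two bounds.

\begin{theorem}\label{th:main}
For monotone cost functions, $m^*(n)=n+(1+o(1))\log n/\log\log n$ as $n\to\infty$.
\end{theorem}

\begin{proof}
The upper bound is \Cref{th:neg}. For the lower bound, fix $\varepsilon\in(0,1)$ and let $k=\lfloor(1-\varepsilon)\log n/\log\log n\rfloor$. For large $n$ we have $\log(2^{25k}k!)\le k(\log k+25)\le\log n$, so \Cref{th:pos} gives $m^*(n)\ge n+k$.
\end{proof}

Since EFX depends only on comparisons, the threshold transfers to other classes of costs. The rescaling argument below is known; see \citet{AMM} and \citet{Chr}. We include it for completeness.

\begin{corollary}\label{cor:classes}
Fix $\alpha\ge1$. Each of the following statements about $n$ agents and $m$ chores holds if and only if $m\le m^*(n)$.
\begin{enumerate}
\item[(i)] Every instance with monotone submodular costs admits an EFX allocation.
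\item[(ii)] Every instance with monotone superadditive costs admits an $\alpha$-EFX allocation.
\end{enumerate}
\end{corollary}

\begin{proof}
Both statements are immediate when $m\le m^*(n)$. Otherwise take an instance with no EFX allocation. Let $\rho_i(S)$ be the rank of $S$ under $\prec_i$, with $\rho_i(\emptyset)=0$. In every allocation there are $i,j$ and $e\in X_i$ with $\rho_i(X_i\setminus e)\ge\rho_i(X_j)+1$. Below, let $S\subsetneq T$ and $z\notin T$.

For (i), use $f_i(S)=1-2^{-\rho_i(S)}$. This preserves all violations of EFX, and it is submodular because
\[
f_i(S\cup z)-f_i(S)\ge2^{-\rho_i(S)-1}\ge2^{-\rho_i(T)}\ge f_i(T\cup z)-f_i(T).
\]
For (ii), use $g_i(S)=K^{\rho_i(S)}-1$ with $K=\max\{2,\alpha\}$. Every violation becomes a violation of $\alpha$-EFX, since $K^{r+1}-1>\alpha(K^r-1)$ for $r\ge0$. The function $g_i$ is supermodular, and hence superadditive, because
\[
g_i(T\cup z)-g_i(T)\ge K^{\rho_i(T\cup z)-1}\ge K^{\rho_i(S\cup z)}\ge g_i(S\cup z)-g_i(S).\qedhere
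\]
\end{proof}

The functions in this proof have strictly positive marginal costs. So the threshold does not depend on whether EFX is required for chores of zero marginal cost.

\begin{corollary}[Goods versus chores]\label{cor:goods}
Let $k\ge5$ and $n\ge2^{25k}k!$. For $n$ agents with monotone preferences, $n+k$ chores always admit an EFX allocation, whereas $n+k$ goods need not.
\end{corollary}

\begin{proof}
The first statement is \Cref{th:pos}. The second follows from \citet[Theorem 1.3]{AMM}, which gives, for every $n\ge3$ and $m\ge n+5$, an instance with $m$ goods and monotone submodular valuations that has no EFX allocation.
\end{proof}

\section{Conclusion and Future Work}

We determined the asymptotic number of extra chores for which EFX is guaranteed under monotone costs. Unlike its counterpart for goods, this number is unbounded, but it grows only as $\log n/\log\log n$. Two questions remain. First, what is $m^*(n)$ for small $n\ge4$? In particular, what is the least $n$ for which $n+3$ chores can always be divided? Second, where is the threshold for $\alpha$-EFX under subadditive costs, for a fixed $1<\alpha<2$? \Cref{th:pos} still gives a lower bound there, but our submodular counterexamples come with no constant approximation gap.

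\end{document}
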